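# When do optimal multiple-root finders exist? The answer for complex zeros and methods without memory

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider deterministic iterations without memory for a zero of known multiplicity $m\ge2$ of a complex analytic function. Each step uses $n\ge2$ values of the function or of its derivatives of order at most $r$, processed by arbitrary rules. We prove that the optimal one-step error estimate $O(e^{2^{n-1}})$ can be achieved for all such functions if and only if $r\ge m-1$, or $n=2$, or $n=3$ and $r\ge1$. In particular, for $m\ge3$ no optimal eighth-order method based on $f$ and $f'$ exists in this setting. For every $m\ge 2$, a scheme based on $f$ and $f'$ that begins by evaluating $f$ at the modified Newton point has order at most $6\cdot2^{n-4}$ when $n\ge4$, whatever weight functions and branches of the $m$-th root it uses. Explicit families reach the exponents $2^{n-1}$ and $6\cdot 2^{n-4}$ up to a factor that grows as slowly as we please.

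**Keywords** Nonlinear equations, multiple roots, optimal iterative methods, order barriers, Kung–Traub conjecture.

## 1 Introduction

Let $\xi$ be a zero of known multiplicity $m\ge2$ of an analytic function $f$. Following Kung and Traub [1], an iteration without memory that spends $n$ evaluations per step is called optimal if its order is $2^{n-1}$. For $n=2$ this order is reached by the modified Newton method of Schröder [2],

$$
\hat x=x-m\frac{f(x)}{f'(x)}. \tag{1}
$$

For $n=3$ it is reached by the Jarratt-type scheme of Li, Liao and Cheng [3], which uses one value of $f$ and two values of $f'$.

The next case was taken up by Behl, Cordero, Motsa and Torregrosa [4]. For analytic $f:\mathbb C\to\mathbb C$ they proposed an eighth-order family which, after an auxiliary variable is absorbed into the weight functions, reads

$$
\begin{aligned}
y&=x-m\frac{f(x)}{f'(x)},\\
z&=y-\frac{f(x)}{f'(x)}\,u\,Q(u), & u&=\Big(\frac{f(y)}{f(x)}\Big)^{1/m},\\
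\hat x&=z-\frac{f(x)}{f'(x)}\,u\,s\,G(u,s),\quad & s&=\Big(\frac{f(z)}{f(y)}\Big)^{1/m}.
\end{aligned} \tag{2}
$$

Many other eighth-order families have appeared, both with first derivatives [5, 6, 7] and without derivatives [8].

As Petković and Petković [9] explain, scheme (2) is a method for simple zeros applied to a local analytic root $g=f^{1/m}$. Its error expansion takes $u$ to be $g(y)/g(x)$, but the evaluations supply only $u^m$. Ralević and Ćebić [10] had already observed that two fourth-order families containing such radicals lose their order in certain cases.

The difficulty lies in the data. For a given small $x$, the functions

$$
f_\omega(t)=\big(t+\omega(t-x)^2\big)^m,\qquad \omega^m=1,
$$

have the same $f(x)$ and $f'(x)$, the same point $y=0$ and the same $f(y)$. Their zeros lie near the different points $-\omega x^2$. This does not yet exclude an optimal method. The functions depend on $x$, error constants may depend on $f$, later evaluations may reveal the branch, and a method may use entirely different points.

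The known order barriers do not decide the matter either. For simple zeros the bound $2^{n-1}$ was proved by Woźniakowski [11] for Hermitian information, and recently by Colbrook [12] in general; see also Castro Marín [13]. For simple zeros the bound is attained.

We determine exactly when the order $2^{n-1}$ is attained at complex multiple zeros. With four or more evaluations, an optimal method without memory exists only if a derivative of order at least $m-1$ is available. In that case one can simply treat $\xi$ as a simple zero of $f^{(m-1)}$. Thus, for $m\ge3$ and general complex analytic functions, the problem posed in [4] has no solution. We also show that no rule for selecting the branches raises the guaranteed order of (2) above six.

Several ingredients come from earlier work. Comparing functions with identical data is the principle of [11]. Lemma 1 uses the data-preserving construction of Brent, Winograd and Wolfe [14], as adapted in [12]. Lemma 3 is a multiple-zero counterpart of the Wronskian argument in [12]. Lemma 4 uses the duality between Birkhoff interpolation and sums of powers (see [15]) and a classical Wronskian count. The new steps show that optimality forces the positions of the first nodes, and that these positions force an ambiguity.

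Section 2 states and proves the barriers. Section 3 constructs families that approach them. Section 4 gives examples, and Section 5 the conclusions.

## 2 Development of the order barriers

An *$(n,r)$-method* receives $x\in\mathbb C$. For $i=1,\dots,n$ it chooses a node $y_i\in\mathbb C$ and an integer $0\le\nu_i\le r$, and obtains the datum $f^{(\nu_i)}(y_i)$. It then returns a number $\Phi_f(x)$. Each choice, and the output, is an arbitrary function of $x$ and the preceding data. These rules may depend on $m$ and need not be continuous or measurable.

Undefined rules are extended arbitrarily. Omitted or repeated evaluations are replaced by unused values of $f$ at new points, so the pairs $(y_i,\nu_i)$ are distinct.

The method has *order $p$* if, for every entire $f$ and every zero $\xi$ of multiplicity exactly $m$,

$$
\Phi_f(x)-\xi=O(|e|^p)\qquad\text{as } e=x-\xi\to0,\ e\ne0. \tag{3}
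$$

The constant and the neighborhood may depend on $f$ and $\xi$. Testing only entire functions makes the negative results stronger. The positive ones hold for all functions analytic near $\xi$.

**Theorem 1** *Let $m\ge2$, $n\ge2$ and $r\ge0$. An $(n,r)$-method of order $2^{n-1}$ exists if and only if at least one of the following conditions holds:*

$$
\text{(i) } r\ge m-1;\qquad \text{(ii) } n=2;\qquad \text{(iii) } n=3\ \text{ and }\ r\ge1 .
$$

For schemes with the customary first substep, a fixed fraction of the order is lost.

**Theorem 2** *Let $m\ge2$ and $n\ge4$. Suppose that an $(n,1)$-method of order $p$ begins with the evaluations*

$$
f(x),\qquad f'(x),\qquad f^{(\nu_3)}\Big(x-\theta\frac{f(x)}{f'(x)}\Big),
$$

*where $\theta\neq0$ is a constant and $\nu_3\le m-2$. Then $p\le7\cdot2^{n-4}$. If $\theta=m$, then $p\le6\cdot2^{n-4}$.*

In Sections 2.1–2.4 we fix an $(n,r)$-method of order $p$ with $r\le m-1$.

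### 2.1 Reduction to uniform estimates

Let $H$ be the space of entire functions with locally uniform convergence, and give $H\times\mathbb C$ a compatible complete metric. A *cell* is specified by $f_0\in H$, a polynomial $Z$, and an open set $\mathcal N\subset H\times\mathbb C$ on which $Z(\xi)f^{(m)}(\xi)\ne0$. It consists of all $(f,\xi)\in\mathcal N$ such that $f\in f_0+Z\,\mathbb C[t]$ and $\xi$ is an $m$-fold zero of $f$.

A cell is *uniform* if there is $C>0$ such that $|\Phi_f(x)-\xi|\le C|x-\xi|^p$ whenever $(f,\xi)$ is in the cell, $0<|x-\xi|<1/C$, and no node equals $\xi$.

**Lemma 1** *Every nonempty cell contains a nonempty uniform cell.*

*Proof* Suppose that $\mathcal C_1$ contains none. We construct nested nonempty cells $\mathcal C_k$, with polynomials $Z_k$ and open sets $\mathcal N_k$. Since $\mathcal C_k$ is not uniform, there are $(f_k,\xi_k)\in\mathcal C_k$ and $x_k$ such that

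$$
0<|x_k-\xi|<1/k,\qquad |\Phi_{f_k}(x_k)-\xi|>k|x_k-\xi|^p \tag{4}
$$

for $\xi=\xi_k$, and no node $y_i$ of this run equals $\xi_k$.

Put $Z_{k+1}=Z_k\prod_i(t-y_i)^{\nu_i+1}$. Let $\mathcal N_{k+1}$ be a ball about $(f_k,\xi_k)$, of radius less than $1/k$ and with closure in $\mathcal N_k$, on which (4) holds and $Z_{k+1}(\xi)\ne0$. The data $f_k,Z_{k+1},\mathcal N_{k+1}$ define $\mathcal C_{k+1}$.

The pairs $(f_k,\xi_k)$ converge to some $(f,\xi)$ lying in every $\mathcal N_k$, and $\xi$ is a zero of $f$ of multiplicity exactly $m$. All later corrections preserve the data of the $k$-th run, so $\Phi_f(x_k)=\Phi_{f_k}(x_k)$. Now (4) contradicts (3). $\square$

The *jet* of $(f,\xi)$ is $(\xi,a_m,\dots,a_{5m-1})$, where $a_j=f^{(j)}(\xi)/j!$. The jets of a cell form an open set: since $Z(\xi)\ne0$, any nearby jet is obtained by adding to $f$ the product of $Z$ and a small polynomial of degree less than $5m$. Also, every nonempty open set of jets contains the jets of some nonempty cell. By Lemma 1, the jets of all uniform cells therefore form an open dense set $\mathcal G_0$.

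Recall that a set is residual if it contains a countable intersection of open dense sets. The Kuratowski–Ulam theorem [16, Ch. 15] states that a residual subset of $\mathbb C^l\times\mathbb C$ has residual sections over a residual set of points of $\mathbb C^l$.

Let $\mathcal G_{i+1}$ consist of the points of $\mathcal G_i$ through which every coordinate line meets $\mathcal G_i$ in a residual set. All these sets are residual, and so is $\mathcal G=\bigcap_i\mathcal G_i$. We call its elements *good*. By construction,

$$
\text{on every coordinate line through a good jet, the good jets are residual.} \tag{5}
$$

We fix a good jet and translate the variable so that its first coordinate is $0$. From now on the starting point is $x=0$, and the zero approaches it.

To avoid repeated extraction of subsequences, fix a nonprincipal ultrafilter on $\mathbb N$. Let $K$ be the field of complex sequences modulo equality on a set of the ultrafilter. Limits and statements about sequences are understood along this ultrafilter. Let $\mathcal O\subset K$ be the ring of bounded sequences and $\mathfrak m$ its maximal ideal of null sequences. A bar denotes the limit, so that $\mathcal O/\mathfrak m=\mathbb C$.

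The ring $\mathcal O$ is a valuation ring. Its valuation $v$ takes values in the ordered group $K^*/\mathcal O^*$, written additively, with $v(0)=\infty$. Thus $v(a)\ge v(b)$ means $a=O(b)$. Put $\varepsilon=(1,\frac12,\frac13,\dots)$ and identify each real number $d$ with $v(\varepsilon^d)$. Then $v(a)<d$ means that $|a|/\varepsilon^d\to\infty$, however slowly.

A *pair* $(F,\zeta)$ consists of $F\in H+\mathcal O[t]$ and an $m$-fold zero $\zeta$ of $F$ such that $v(\zeta)=1$ and $F^{(m)}(\zeta)$ is a unit. Its jet is the jet of $(\bar F,0)$. The method is run on $F$ term by term. The orders $\nu_i$, being bounded, are then ordinary integers.

We call $(F,\zeta)$ a *test pair* if $(\bar F,0)$ belongs to a uniform cell, with polynomial $Z$, and $F\in\bar F+Z\,\mathcal O[t]$. The terms of a test pair belong to that cell. Hence

$$
v(\Phi_F(0)-\zeta)\ge p\quad\text{for every test pair with no node equal to }\zeta. \tag{6}
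$$

The *depth* of the node $y_i$ is $d_i=v(y_i-\zeta)$. The node is *near* if $d_i>0$, that is, if $y_i\in\mathfrak m$. Otherwise it is *far*. We write

$$
\Omega_k=(t-\zeta)^m\prod_{i\le k,\ y_i\text{ near}}(t-y_i)^{\nu_i+1}.
$$

**Lemma 2** *If a pair has a good jet and its first $k\le4$ nodes are near, there is a test pair with the same zero, the same jet and the same first $k$ data.*

*Proof* Take $(\tilde f,0)$ with this jet in a uniform cell with polynomial $Z$. Let $I$ be the Hermite interpolant of $(F-\tilde f)/Z$ at the roots of $\Omega_k$. These roots tend to $0$ and $\deg\Omega_k\le5m$. So $I$ tends to a Taylor polynomial of $(\bar F-\tilde f)/Z$ of degree less than $5m$, which is zero. Then $(\tilde f+ZI,\zeta)$ is the required pair. $\square$

### 2.2 Perturbations that preserve the data

Let $U_k$ be the module of all $q\in\mathcal O[t]$ such that $q^{(\nu_i)}(y_i)=0$ for each near node with $i\le k$. We say that a pair has *profile* $(\rho;w_0,w_1,\dots)$ after $k$ evaluations if, for every $j\ge0$, the module $U_k$ contains a polynomial

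$$
q_j=\gamma_j\sigma^jP_j(\tau),\qquad \tau=\frac{t-\zeta}{\sigma},\qquad P_j\in\tau^j+\tau^{j+1}\mathcal O[\tau], \tag{7}
$$

where $v(\sigma)=\rho$ and $v(\gamma_j)=w_j$. A profile remains valid when $\rho$ or any $w_j$ is increased. Two profiles may therefore be combined by taking the larger $\rho$ and, for each $j$, the smaller $w_j$.

For $S\ge1$ and $0\le R\le T$, *type* $(S,R,T)$ means the profile

$$
\rho=S,\qquad w_j=(m-j)S\ \ (j<m),\qquad w_m=R,\qquad w_j=T\ \ (j>m).
$$

**Lemma 3** *Suppose that a test pair has type $(S,R,T)$ after $k$ evaluations.*

*(a) If $k<n$, there is a test pair with the same first $k$ data, whose zero $\zeta'$ satisfies $v(\zeta'-\zeta)=S$, and which has profile $(S;w_1+S,w_2+S,\dots)$ after $k+1$ evaluations.*

*(b) The order satisfies*

$$
p\le\begin{cases}S,&k=n,\\ S+R,&k=n-1,\\ 2^{n-k-2}(2S+R+T),&k\le n-2.\end{cases} \tag{8}
$$

*Proof* We first account for the cell and the far nodes. The polynomial

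$$
Z_1=Z\prod_{i\le k,\ y_i\text{ far}}\Big(\frac{t-y_i}{\zeta-y_i}\Big)^{\nu_i+1}\in\mathcal O[t]
$$

takes unit values on $\mathfrak m$. Put $E=1-\prod_y\big(1-Z_1(t)/Z_1(y)\big)$, where $y$ runs over the roots of $\Omega_k$ with multiplicity. Then $Z_1$ divides $E$ and $\Omega_k$ divides $E-1$ in $\mathcal O[t]$. Replacing $q_j$ by $Eq_j$ preserves (7) and membership in $U_k$. So we may assume that each $q_j$ is divisible by $Z$ and has all of its first $k$ data equal to zero.

Next we move the zero. For $j<m$, the polynomial $\sigma^mP_j$ is a unit multiple of $q_j$. Moreover, $\sigma^{-m}F(\zeta+\sigma\tau)\to a_m\tau^m$ locally uniformly. The Wronskian of $P_0,\dots,P_{m-1}$ is a unit at $\tau=0$, hence also at each sufficiently small $s\in\mathbb C$. For such $s$ there are unique $\lambda_j(s)\in\mathcal O$ for which

$$
F_s=F+\sigma^m\sum_{j<m}\lambda_j(s)P_j(\tau) \tag{9}
$$

vanishes to order $m$ at $\zeta+\sigma s$. The limits $\bar\lambda_j(s)$ are rational functions of $s$ that vanish at $0$. Thus, for small $s$, $(F_s,\zeta+\sigma s)$ is a test pair for the same cell, with the same first $k$ data.

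(a) The next evaluation is the same linear functional $L$ for all $F_s$. Fix $j\ge0$ and take $\beta$ with $v(\beta)=w_{j+1}+(j+1)S$. Since $w_i+iS$ is nondecreasing in $i$, the polynomials $\beta P_0,\dots,\beta P_{j+1}$ belong to $U_k$.

Choose $i\le j+1$ with $v(LP_i)$ least, and form

$$
P_l-\frac{LP_l}{LP_i}P_i,\qquad 0\le l\le j+1,\quad l\ne i,
$$

where the quotients are taken to be $0$ if all the $LP_l$ vanish. These $j+1$ polynomials lie in $\mathcal O[\tau]$, and their products with $\beta$ lie in $U_{k+1}$. Their limits are linearly independent, so the Wronskian of the limits has finitely many zeros.

Choose a small $s\ne0$ that avoids these zeros for every $j$. For each $j$, some $\mathcal O$-linear combination of the polynomials above then equals $(\tau-s)^j$ plus higher powers of $\tau-s$. Multiplying it by $\beta$ gives (7) at the new zero, with weight $v(\beta)-jS=w_{j+1}+S$.

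(b) If $k=n$, all $F_s$ give the same output. Apart from finitely many $s$, the point $\zeta+\sigma s$ is not a node and $v(\Phi_F(0)-\zeta-\sigma s)\le S$. So $p\le S$ by (6).

If $k<n$, part (a) produces type $(S+R,S+T,S+T)$. A second application gives three entries equal to $2S+R+T$, and each further application doubles them. $\square$

### 2.3 Clusters of nodes

Suppose that none of the nodes considered equals $\zeta$. The evaluations of a given depth $d>0$ form a *cluster*. Take $\tau=(t-\zeta)/\sigma$ with $v(\sigma)=d$. The nodes of the cluster become units $\alpha_1,\dots,\alpha_\kappa$. Up to scalar factors, its evaluations become $L_iP=P^{(\nu_i)}(\alpha_i)$, where we number the orders within the cluster.

Let $M\subset K^\kappa$ be the image of $\mathcal O[\tau]$ under $(L_1,\dots,L_\kappa)$. Division by $\prod(\tau-\alpha_i)^{\nu_i+1}$ shows that $M$ is finitely generated. Being torsion-free over a valuation ring, it is free. Its rank is $\kappa$, by Hermite interpolation.

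We say that the cluster has *width at most $c$ at $J$* if the images of $\tau^J,\dots,\tau^{J+c-1}$ generate $M$. By Nakayama's lemma this holds exactly when they span $M/\mathfrak mM$. In that case any polynomials in $\mathcal O[\tau]$ with these monomials as limits also generate $M$.

**Lemma 4** *The following statements hold at every $J\ge m$.*

*(a) A single evaluation has width $1$. If a monic polynomial of degree $c$ with unit roots vanishes at each $\alpha_i$ to order greater than $\nu_i$, the width is at most $c$.*

*(b) Two evaluations have width at most $3$. They have width $2$ unless*

$$
\nu_1\ne\nu_2\quad\text{and}\quad\frac{\bar\alpha_2}{\bar\alpha_1}=\frac{J+1-\nu_2}{J+1-\nu_1}, \tag{10}
$$

*which can happen for at most one $J$.*

*(c) For each $\eta\in\mathbb C$ there is a countable set $X_\eta$, independent of $J$ and of the orders, with the following property. Any three evaluations with $\bar\alpha_1=-z$, $\bar\alpha_2=\eta-z$ and $z\notin X_\eta$ have width at most $5$.*

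*Proof* In (a), $L_1\tau^J$ is a unit. The second assertion holds because $\tau$ is invertible modulo the given polynomial.

Now let $\kappa\in\{2,3\}$. Consider the $K$-linear combinations of the $L_i$ that map $\mathcal O[\tau]$ into $\mathcal O$. They form the dual module of $M$. Their limits form a $\kappa$-dimensional space $\Lambda$ of functionals on $\mathbb C[\tau]$, dual to $M/\mathfrak mM$. For an integer $D\ge m-1+\binom\kappa2$, associate with a functional $\ell$ the polynomial

$$
g_\ell(t)=\ell\big((\tau+t)^D\big)=\sum_{l=0}^D\binom Dl\ell(\tau^{D-l})\,t^l .
$$

The polynomial $g_{L_i}$ is a nonzero multiple of $(t+\alpha_i)^{b_i}$, where $b_i=D-\nu_i$. The Wronskian of these powers is

$$
W(t+\alpha_1,\dots,t+\alpha_\kappa)\prod_i(t+\alpha_i)^{b_i-\kappa+1}.
$$

Here $W$ is the homogeneous polynomial

$$
W(x_1,x_2)=b_2x_1-b_1x_2,\qquad W(x_1,x_2,x_3)=\det\big[\,x_i^2,\ b_ix_i,\ b_i(b_i-1)\,\big]_{i=1}^3 .
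$$

The first factor has degree at most $\binom\kappa2$ in $t$. Its coefficient of that degree is $V=\prod_{i<l}(b_l-b_i)$.

Suppose that $\ell\mapsto g_\ell$ is injective on $\Lambda$. Pass to a basis of the dual module of $M$ and take limits. The Wronskian of the image of $\Lambda$ is then

$$
\widetilde W(t)\prod_i(t+\bar\alpha_i)^{b_i-\kappa+1}, \tag{11}
$$

where $\widetilde W\neq0$ is the limit of a scalar multiple of $W(t+\alpha_1,\dots,t+\alpha_\kappa)$.

Injectivity certainly holds for large $D$. We show that it holds for every $D\ge m-1+\binom\kappa2$. Let $j_1<\dots<j_\kappa$ be the values taken by $\min\{j:\ell(\tau^j)\ne0\}$ on $\Lambda\setminus\{0\}$. For this paragraph arrange that $\nu_1\le\dots\le\nu_\kappa$. The evaluations $L_i,\dots,L_\kappa$ give a subspace of $\Lambda$ of dimension $\kappa-i+1$ that annihilates all degrees below $\nu_i$. Hence $j_i\ge\nu_i$. For large $D$, the image of $\Lambda$ has a basis with degrees $D-j_i$, so (11) yields

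$$
\sum_i(D-j_i)-\binom\kappa2\ \ge\ \sum_i(D-\nu_i-\kappa+1).
$$

Thus $\sum_i(j_i-\nu_i)\le\binom\kappa2$, and $j_\kappa\le m-1+\binom\kappa2$. This proves the claim.

Take $D=J+c-1$, where $(\kappa,c)$ is $(2,3)$, $(2,2)$ or $(3,5)$. If the width exceeds $c$, some nonzero $\ell\in\Lambda$ annihilates $\tau^J,\dots,\tau^D$. Then $t^c$ divides $g_\ell$. Since $\bar\alpha_i\neq0$, it follows from (11) that $t^{c-\kappa+1}$ divides $\widetilde W$.

This is impossible for $(2,3)$. In the other two cases it forces $\deg\widetilde W=\binom\kappa2$. So $V\ne0$, the scalar multiple is a unit, and

$$
W(t+\bar\alpha_1,\dots,t+\bar\alpha_\kappa)=V\,t^{\binom\kappa2}.
$$

For $\kappa=2$ this is (10).

For $\kappa=3$, put $u=\bar\alpha_3+z$. Then $W(t,t+\eta,t+u)=V(t+z)^3$. The coefficient of $t^2$ gives $z=A_0+A_1u$, where $A_0,A_1$ depend only on $\eta$ and the $b_i$. The constant term gives

$$
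V(A_0+A_1u)^3=W(0,\eta,u),
$$

and the right side has degree at most two in $u$. Whether or not $A_1=0$, at most three values of $z$ are possible. Let $X_\eta$ collect them over all $J$ and all orders. $\square$

**Lemma 5** *Suppose that the near evaluations among the first $k$ form clusters of finite depths $\delta_1<\dots<\delta_h$, with widths at most $c_1,\dots,c_h$ at every $J\ge m$. Suppose that $B=\sum c_i\delta_i\ge1$.*

*(a) The pair has the profile*

$$
\rho=\delta_h,\qquad w_j=B+\max(m-1-j,0)\,\delta_h, \tag{12}
$$

*with $\bar q_{m-1}$ a scalar multiple of $t^{m-1+\sum c_i}$. In particular it has type $(B,B,B)$. If it is a test pair, then*

$$
p\le2^{n-k}B. \tag{13}
$$

*(b) Suppose instead that, at a single $J\ge m$, the deepest cluster is only known to have width at most $c_h+1$. Then the pair has type $(B+\delta_h,B,B)$ if $J=m$, and type $(B,B+\delta_h,B+\delta_h)$ if $J>m$.*

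*Proof* Start with $q_j=(t-\zeta)^j$ and treat the clusters in order of increasing depth. At each stage, the $\gamma_j$ with $j\ge m-1$ have a common value $\gamma$.

Let the next cluster have depth $d$, and take $v(\sigma)=d$. As $d$ exceeds the depths already treated, $P_j=q_j/(\gamma_j\sigma^j)$ has limit $\tau^j$. Put $J=\max(j+1,m)$, and let $c$ be the width bound at $J$. There are $\beta_i\in\mathcal O$ such that the new cluster annihilates

$$
q_j^{\rm new}=\gamma\sigma^{J+c-1}\Big(P_j-\sum_{i=J}^{J+c-1}\beta_iP_i\Big).
$$

This is an $\mathcal O$-linear combination of the old $q_i$, so the earlier clusters annihilate it too. Its weight is $v(\gamma)+(J+c-1-j)d$, which gives (12) by induction. The same formula at the last stage gives (b).

In this combination, every coefficient except possibly that of $q_{J+c-1}$ lies in $\mathfrak m$. In case (a), induction therefore shows that $\bar q_j$ is a multiple of $t^{j+\sum c_i}$ for $j\ge m-1$. Finally, $\delta_h\le B$ gives the stated type, and (13) follows from (8). $\square$

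### 2.4 Two zeros with the same data

**Lemma 6** *Let $k\in\{2,3\}$ and let $(F,\zeta)$ have a good jet. Suppose that its first $k$ depths are $(1,1)$ or $(1,1,2)$, and that the first two evaluations have width $2$ at every $J\ge m$. Put $B=2^{k-1}$. Suppose also that the next evaluation $(y,\nu)$ satisfies $v(y-\zeta)\ge B$ and $\nu\le m-2$.*

*Then there are two test pairs with good jets which share the first $k$ data with $F$ and the next datum with each other. Their zeros $\zeta_1,\zeta_2$ satisfy*

$$
v(y-\zeta_1)=v(y-\zeta_2)=v(\zeta_1-\zeta_2)=B,\qquad \frac{y-\zeta_2}{y-\zeta_1}\to\omega=\exp\frac{2\pi i}{m-\nu}\ne1. \tag{14}
$$

*Proof* Take the $q_j$ of Lemma 5(a), and write them in the form (7) with $\sigma=\varepsilon^B$. Since $B>\delta_h$, we have $\bar P_j=\tau^j$. Hence (9) defines $F_s$ for every $s\in\mathcal O$, not only for small $s$. It has the same first $k$ data as $F$, and

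$$
\sigma^{-m}F_s(\zeta+\sigma\tau)\to a_m(\tau-\bar s)^m \tag{15}
$$

uniformly for bounded $s$ and $\tau$. In particular $\bar\lambda_{m-1}(s)=-ma_m\bar s$.

By (12), the factor $\sigma^{m-j}/\gamma_j$ in $\sigma^mP_j=(\sigma^{m-j}/\gamma_j)q_j$ lies in $\mathfrak m$ for $j<m-1$, and is a unit for $j=m-1$. Consequently

$$
\bar F_s=\bar F+C\,\bar s\,t^{m+k-1}
$$

for a constant $C$. By (5), the jet of $F_s$ is good for all $\bar s$ in a residual set $\Sigma\subset\mathbb C$.

Write $y=\zeta+\sigma\eta$ with $\eta\in\mathcal O$. On any fixed disc in $s$, the terms of $\sigma^{\nu-m}F_s^{(\nu)}(y)$ are holomorphic in $s$. By (15) they converge uniformly to a nonzero multiple of $(\bar\eta-s)^{m-\nu}$.

Since $\Sigma$ is residual, we can choose $s_1\in\Sigma\setminus\{\bar\eta\}$ such that $s_2=\bar\eta-\omega(\bar\eta-s_1)$ also lies in $\Sigma$. The limit function has equal values at $s_1$ and $s_2$. By Hurwitz's theorem there is $s_2'\in\mathcal O$, with limit $s_2$, such that

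$$
F_{s_2'}^{(\nu)}(y)=F_{s_1}^{(\nu)}(y)
$$

exactly. Apply Lemma 2 to $F_{s_1}$ and $F_{s_2'}$, with their first $k+1$ evaluations. $\square$

### 2.5 Proof of Theorem 1

*Existence.* Kung and Traub [1] give a derivative-free method of order $2^{n-1}$ with $n$ evaluations for simple zeros. In case (i) we apply it to $f^{(m-1)}$.

In case (ii) we replace $f'(x)$ in (1) by the divided difference $f[x,x+f(x)]=f'(x)(1+O(e^{m-1}))$. The order remains two.

In case (iii) we use the fourth-order method of [3]. It is rational in $f(x)$, $f'(x)$ and $f'\big(x-\frac{2m}{m+2}\frac{f(x)}{f'(x)}\big)$, so its error expansion is valid in the complex plane.

*Nonexistence.* Suppose that $r\le m-2$, that $p=2^{n-1}$, and that either $n\ge4$ or $(n,r)=(3,0)$. Let $f=\sum_{j=m}^{5m-1}a_jt^j$ have the good jet fixed in Section 2.1.

**The first node.** Lemma 2, applied to $f(t-\varepsilon)$, gives a test pair. The node $y_1$ is a complex number determined by $x=0$. If $y_1\ne0$, it is far, so the pair has type $(1,0,0)$ after one evaluation. Then (8) gives $p\le2^{n-2}$. Hence $y_1=0$.

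**The second node.** For $z\in\mathbb C\setminus\{0\}$, choose $A_z\in\mathcal O$ so that

$$
f(t-\varepsilon z)+A_z(t-\varepsilon z)^m
$$

has the same first datum as $f(t-\varepsilon)$. Its jet is that of $f$ with $a_m$ replaced by $a_mz^{\nu_1-m}$. By (5) and Lemma 2, for a residual set of $z$ we obtain test pairs with good jets, zeros $\varepsilon z$ and a common first datum. They have the same second evaluation.

If $v(y_2)<1$, then (13) applies with $B=1+\max(d_2,0)<2$, a contradiction. So $y_2/\varepsilon$ has a finite limit $\eta$.

Fix $z$ in the residual set, outside $\{0,\eta\}\cup X_\eta$, and such that $1-\eta/z$ is not a rational number different from $1$. Only countably many values are excluded. Then $d_1=d_2=1$, and Lemma 4 gives two facts at every $J\ge m$:

- the first two evaluations have width $2$;
- together with any one further evaluation of depth $1$, they have width at most $5$.

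Both facts persist when the zero is moved by $O(\varepsilon^2)$.

**The third node.** We claim that $d_3\ge2$. If $d_3<2$ and $d_3\ne1$, then (13) applies with $B=2+\max(d_3,0)<4$, a contradiction. If $d_3=1$ and $r=0$, Lemma 4(a) gives $B=3$, again a contradiction.

It remains to exclude $d_3=1$ when $n\ge4$. After two evaluations the type is $(2,2,2)$. Lemma 3(a) gives a test pair, whose zero we again call $\zeta$, which after three evaluations has the profile

$$
\rho=2,\qquad w_j=2(m-j)\ \ (j\le m-2),\qquad w_j=4\ \ (j\ge m-1). \tag{16}
$$

We show that one of $w_{m-1}$ and $w_m$ can be lowered.

Put $\tau=(t-\zeta)/\varepsilon$, and let $\mathcal K\subset\mathcal O[\tau]$ be the kernel of the first two evaluations. For $j\ge m-1$ it contains a polynomial $P_j\in\tau^j+\mathcal O\tau^{j+1}+\mathcal O\tau^{j+2}$, and $\varepsilon^{j+2}P_j\in U_2$.

The three evaluations have width at most $5$ at $m$. So every element of $\mathcal K$ has the same three data as an $\mathcal O$-linear combination of $\tau^m,\dots,\tau^{m+4}$. That combination belongs to $\mathcal K$. It is therefore an $\mathcal O$-linear combination of $P_m,P_{m+1},P_{m+2}$, because no nonzero combination of $\tau^{m+3}$ and $\tau^{m+4}$ belongs to $\mathcal K$.

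We can thus scale the third functional $L$ so that all $l_j=LP_j$ lie in $\mathcal O$ and one of $l_m,l_{m+1},l_{m+2}$ is a unit. There are three cases.

1. If $l_m$ is a unit, then $\varepsilon^{m+2}\big(P_{m-1}-\frac{l_{m-1}}{l_m}P_m\big)\in U_3$ gives $w_{m-1}=3$.
2. If $l_{m+1}$ is a unit, then $\varepsilon^{m+3}\big(P_m-\frac{l_m}{l_{m+1}}P_{m+1}\big)\in U_3$ gives $w_m=3$.
3. Otherwise $l_{m+2}$ is a unit and $v(l_m)>0$. Take $v(\gamma)=\max(2,4-v(l_m))$. Then $\gamma\varepsilon^m\big(P_m-\frac{l_m}{l_{m+2}}P_{m+2}\big)\in U_3$ gives $w_m=v(\gamma)<4$.

Combining with (16), we obtain type $(3,4,4)$ or type $(4,R,4)$ with $R<4$. As $n\ge4$, (8) gives $p<2^{n-1}$. This proves the claim.

We return to the pair with good jet and apply Lemma 6 with $k=2$. We obtain two test pairs with good jets and the same first three data. Both have depths $(1,1,2)$, and $v(\zeta_1-\zeta_2)=2$. If $n=3$, their outputs coincide and (6) gives $p\le2$, a contradiction. So let $n\ge4$.

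**The fourth node.** The two pairs have the same fourth evaluation. Consider either of them.

If $d_4<2$ and $d_4\ne1$, then (13) applies with $B<6$. If $d_4=1$, it applies with $B=5+2=7$. Both are impossible, so $d_4\ge2$.

If $d_4=2$, Lemmas 4(b) and 5 give type $(6,8,8)$ or $(8,6,6)$. By (8), the first is impossible, and the second requires $n=4$. Hence $d_4=2$ implies that $n=4$ and that (10) holds at $J=m$:

$$
\frac{y_4-y_3}{y_3-\zeta_i}\to\frac{\nu_3-\nu_4}{m+1-\nu_3}\ne0. \tag{17}
$$

By (14), relation (17) cannot hold for both $i=1$ and $i=2$. Nor can both pairs have $d_4>2$, since $v(\zeta_1-\zeta_2)=2$. So one pair has $d_4=2$, which forces $n=4$, and the other has $d_4>2$.

Consider the latter pair. If $d_4<4$, then (13) gives $p\le4+d_4<8$. If $d_4\ge4$, Lemma 6 with $k=3$ gives two test pairs with identical data whose zeros differ by a quantity of valuation $4$. Then (6) gives $p\le4$. Either conclusion contradicts $p=8$. $\square$

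### 2.6 Proof of Theorem 2

Take a test pair with a good jet and $\zeta=\varepsilon$. By Lemma 4(a), the first two evaluations have width $2$. Together with any one further evaluation of depth $1$, they have width at most $4$.

Suppose first that $\theta\ne m$. In the variable $\tau=(t-\zeta)/(-\varepsilon)$, the starting point is $1$ and the third node tends to $1-\theta/m\notin\{0,1\}$. The three evaluations have width $3$ at $J$ if the third datum of $\tau^J(\tau-1)^2$ is a unit. This fails only if $\nu_3=1$ and $1-\theta/m=J/(J+2)$, hence for at most one $J$. Lemma 5 gives type $(4,3,3)$ or $(3,4,4)$, and (8) gives $p\le7\cdot2^{n-4}$.

Now let $\theta=m$. Then $d_3\ge2$, and Lemma 6 gives two test pairs with depths $(1,1,2)$ and a common fourth evaluation. If $d_4<2$ for one of them, (13) applies with $B\le6$.

Otherwise the limits

$$
\chi_i=\lim\frac{y_4-y_3}{y_3-\zeta_i}\qquad(i=1,2)
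$$

are finite, and $\chi_1=\omega\chi_2$ by (14). For the $i$-th pair, the third and fourth evaluations form a cluster of width $2$ at every $J\ge m$, unless

$$
\chi_i=-1,\qquad\text{or}\qquad \nu_3\ne\nu_4\ \text{ and }\ \chi_i=\frac{\nu_3-\nu_4}{J+1-\nu_3}\ \text{ for some }J\ge m .
$$

Because $\nu_3,\nu_4\in\{0,1\}$, these exceptional values are nonzero and have pairwise different moduli. Since $|\omega|=1$ and $\omega\ne1$, the numbers $\chi_1$ and $\chi_2$ cannot both be exceptional. For one of the pairs, (13) therefore applies with $B=2+2\cdot2=6$. $\square$

**Remark 1** Theorem 2 applies to (2) for every $m\ge2$. No choice of $Q$ and $G$, and no selection of branches based on the available data, gives that scheme an order above six in the sense of (3). Similarly, a five-evaluation extension using $f$ and $f'$ has order at most twelve.

## 3 Development of nearly optimal families

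The ambiguity disappears if each node is displaced by a known amount that dominates its unknown error. We combine this idea with the inverse interpolation of Kung and Traub [1].

Write $f=g^m$ near $\xi$, and put $\varphi=g/g'(x)$ and $h=mf(x)/f'(x)$. Then

$$
\varphi(x)=h,\qquad\varphi'(x)=1,\qquad\frac{f(t)}{f(x)}=\Big(\frac{\varphi(t)}h\Big)^m .
$$

Suppose that $k$ Hermite data of $\varphi$ are known at $y_1,\dots,y_k$, with repetitions indicating derivatives. Let $z_k$ be the value at $0$ of the corresponding interpolating polynomial of $\varphi^{-1}$, and put $\Pi_k=\prod_{i\le k}\varphi(y_i)$. Given a parameter $A=A(h)>0$, define

$$
\begin{aligned}
y_{k+1}&=z_k+A\Pi_k,\\
\varphi(y_{k+1})&=A\Pi_k\left[\frac{f(y_{k+1})}{f(x)}\Big(\frac h{A\Pi_k}\Big)^m\right]^{1/m},
\end{aligned} \tag{18}
$$

with the principal root. The output is $z_n$. We use two ways of starting.

**Family I** starts at $k=2$, with $y_1=y_2=x$.

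**Family II** starts at $k=4$, with $y_1=y_2=x$ and $y_3=y_4=y=x-h$. It returns $y$ if $f(y)=0$. Otherwise it puts $h_y=mf(y)/f'(y)$ and, again with the principal root,

$$
\varphi'(y)=\left[\frac{f(y)}{f(x)}\Big(\frac h{h_y}\Big)^m\right]^{1/m},\qquad\varphi(y)=h_y\varphi'(y). \tag{19}
$$

**Theorem 3** *Let $\psi:(0,\infty)\to[1,\infty)$ be nonincreasing, with $\psi(s)\to\infty$ as $s\to0$. Take $A=\min\{|h|^{-1/2},\psi(2|h|)^{1/2^n}\}$. Let $f$ be analytic near a zero $\xi$ of multiplicity $m$.*

*(a) For $n\ge2$, Family I uses $f'(x)$ and $n-1$ values of $f$, and has error $O\big(\psi(|e|)\,|e|^{2^{n-1}}\big)$.*

*(b) For $n\ge4$, Family II is of the form in Theorem 2 with $\theta=m$, and has error $O\big(\psi(|e|)\,|e|^{6\cdot2^{n-4}}\big)$. For $n=4$ its error is $O(|e|^6)$.*

*Proof* Since $h\sim e$, we have $A\to\infty$ and $Ah\to0$. The function $\varphi^{-1}$ is analytic and uniformly bounded on a disc about $0$ that does not depend on $x$. The Hermite remainder formula gives $z_k-\xi=O(\Pi_k)$.

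In (19) the radicand is $\varphi'(y)^m$, and $\varphi'(y)\to1$. So the principal root is the correct one. Also $\varphi(y)=O(e^2)$.

In (18) we have $y_{k+1}-\xi=A\Pi_k(1+O(1/A))$. Hence $\varphi(y_{k+1})/(A\Pi_k)\to1$. The radicand is the $m$-th power of this quotient, so the principal root is again correct. Moreover, $A\Pi_k/\varphi(y_i)=O(Ah)\to0$ for $i\le k$. Thus the new interpolation abscissa differs from the preceding ones.

It follows that $A\Pi_{k+1}\sim(A\Pi_k)^2$. Starting from $\Pi_2=h^2$ and from $\Pi_4=O(e^6)$, we obtain respectively

$$
\Pi_n=O\big(A^{2^{n-2}-1}|e|^{2^{n-1}}\big),\qquad \Pi_n=O\big(A^{2^{n-4}-1}|e|^{6\cdot2^{n-4}}\big).
$$

Finally, $A^{2^n}\le\psi(2|h|)\le\psi(|e|)$ for small $e$. $\square$

**Remark 2** For $r\ge1$, the negative part of Theorem 1 cannot be strengthened to any prescribed rate. The quotient $|\Phi_f(x)-\xi|/|e|^{2^{n-1}}$ must be unbounded for some $f$, but its growth can be made arbitrarily slow. Likewise, the exponent $6\cdot2^{n-4}$ in Theorem 2 cannot be lowered. We do not claim that the bound $7\cdot2^{n-4}$ is sharp.

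### 3.1 A special case

For $n=4$, Family I uses the same kinds of evaluations as (2) and takes the form

$$
\begin{aligned}
y&=x-h+Ah^2, & \varphi_y&=Ah^2\Big[\frac{f(y)}{(Ah)^mf(x)}\Big]^{1/m}, & c_y&=\frac{y-x+h-\varphi_y}{(\varphi_y-h)^2},\\
z&=x-h+h^2(c_y+A\varphi_y),\ & \varphi_z&=Ah^2\varphi_y\Big[\frac{f(z)}{(Ah\varphi_y)^mf(x)}\Big]^{1/m},\ & c_z&=\frac{z-x+h-\varphi_z}{(\varphi_z-h)^2},
\end{aligned}
$$

$$
\hat x=x-h+h^2\,\frac{c_z\varphi_y-c_y\varphi_z}{\varphi_y-\varphi_z}. \tag{20}
$$

By the proof above, its error is $O(A^3|e|^8)$ whenever $A\to\infty$ and $Ah\to0$. One may take $A=\log(1/|h|)$.

## 4 Examples

**Example 1** Let $f(x)=x^2(1+x)$, $\xi=0$ and $m=2$. Consider the member OM2 of (2) given in [4], for which $Q(0)=2$ and $G(0,s)=2+2s$. We use principal square roots and let $x\to0$ through negative values. Then

$$
y=\frac{x^2}{2+3x},\qquad u\sim-\frac x2,\qquad z\sim x^2,\qquad s\to2,\qquad\hat x\sim4x^2 .
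$$

The step has order two. The eighth-order expansion requires the other root, $u\sim x/2$. Changing the sign repairs this example, but by Theorem 2 every rule for choosing the signs fails on some entire function.

**Example 2** For the same function, the first node of (20) satisfies $y=(A+\frac12)x^2(1+O(x))$. The first radicand is therefore $\big(1+\frac1{2A}\big)^2(1+O(x))$. It tends to $1$ from every direction of approach, so no sign has to be guessed.

## 5 Conclusions

We have determined all triples $(m,n,r)$ for which a deterministic method without memory attains the optimal one-step estimate at complex zeros of multiplicity $m$. From four evaluations on, a derivative of order at least $m-1$ is necessary, and $f^{(m-1)}$ is sufficient. Schemes based on $f$ and $f'$ that begin by evaluating $f$ at the modified Newton point lose at least a quarter of the optimal order. Displacing the nodes recovers every order below $2^{n-1}$.

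These barriers concern the estimate (3) for all entire functions and all nearby starting points. They do not prevent eighth-order behavior along particular orbits on which the computed branches happen to be correct. They also make no assertion about methods with memory or about purely real problems. For real $f$ and odd $m$, for instance, the real $m$-th root supplies the branch that (2) requires.
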